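# Learning to search for near-optimal treatments under eventual overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A search among $k$ treatments may stop once a better one is unlikely to remain. We ask how many historical searches are needed to learn when this is so. Suppose that, after every history, each untried treatment has probability at least $p$ of being tried at some later point, and let $c=(1-p)/p$. Inverse probability weights can then be exponentially large in $k$. We prove that their $L^{1/c}$ norm is nevertheless at most $\binom{k+c}{k}$, and that both the constant and the order of the norm are optimal. For a known behavior policy, the minimax error in estimating the stopping criterion is of order $(k^c/n)^{\min(p,1/2)}$, provided $n\le \exp(k^{1/3})$ when $p<1/2$. The upper bound allows arbitrary confounding of the choice of treatment. Up to a logarithmic factor, $k^c$ records are necessary and sufficient to learn a safe policy that competes with all policies of bounded size. The lower bounds use three outcome values. With two values and a known, unconfounded behavior policy, the dependence on $k$ is only logarithmic.

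## 1 Introduction

Patients often go through several treatments before settling on one, and the records of these searches should help to shorten later ones. Håkansson et al. (2020) made this precise for outcomes that are stationary in time. Their policies minimize the expected number of trials, and may stop only when the probability of a better untried treatment is at most $\delta$. They identified this probability under a positivity assumption which, informally, lets any treatment appear sooner or later after any history. They gave no sample size guarantee, and pointed out that the number of histories is exponential in the number $k$ of treatments.

We ask what this informal condition is worth when made quantitative. *If every untried treatment always has probability at least $p$ of being tried eventually, how many records are needed?* We call this condition eventual overlap. It does not require the physician ever to use the order of treatments that a new policy would use. It permits a constant probability of stopping at a single step, so some patients may have an exponentially small chance of a complete record.

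We show that the number of records is polynomial in $k$, with exponent $(1-p)/p$. The reason is a sharp moment inequality: a physician who satisfies the condition after every history can make complete records very unlikely only for very few patients. We turn this inequality into estimators and into a policy that, with high probability, satisfies the stopping constraint at every history. We then show that the exponent cannot be improved, even with a known behavior policy and no confounding. In the hard instances, the outcomes observed along the way steer the physician to try the best treatment last.

## 2 Related work

Off-policy evaluation in general history-dependent processes has a cost that is exponential in the horizon (Kearns et al., 1999; Jiang and Li, 2016). Markov methods avoid it by controlling ratios of state distributions (Liu et al., 2018; Kallus and Uehara, 2022). Such ratios need not exist here, since the physician may never visit the states of the new policy. Goel et al. (2017) observed that one complete trajectory evaluates every stopping policy. We use the same principle, but they collect complete trajectories by design, which corresponds to $p=1$.

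The closest statistical results are those of Mehrabi and Wager (2024). They assume a polynomial tail bound on a density ratio and derive rates for truncated estimators, with a transition at square integrability. Applied here, such an analysis leaves open the tail exponent and the dependence on $k$. We determine both. A transition at one half also occurs in population recovery with independent erasures (Polyanskiy et al., 2017).

Our estimators use standard tools: censoring weights (Robins and Rotnitzky, 1992), truncation (Ionides, 2008), ignorable likelihoods (Rubin, 1976), Hellinger bounds for maximum likelihood (Zhang, 2006) and pessimism (Jin et al., 2021).

The moment inequality is akin to the reverse Hölder inequality for $A_1$ weights (Bojarski et al., 1992), and its proof follows the special-function method of Burkholder (1984). For $A_1$ weights the critical moment can be infinite. Here it is finite and we find its exact maximum. The extremal example is a discrete law with linear mean residual life (cf. Hall and Wellner, 1981).

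## 3 Learning to search from censored records

A subject has covariates $X\in\mathcal X$ and potential outcomes $Y=(Y(1),\dots,Y(k))\in\mathcal Y^k$, with joint law $P$. The sets $\mathcal X$ and $\mathcal Y\subset\mathbb R$ are finite. We assume consistency and stationarity: a trial of action $a$ reveals $Y(a)$ whenever it is made.

A history $h=(x,(a_1,y_1),\dots,(a_t,y_t))$ contains $|h|=t$ distinct actions. Let $[h]$ be the event that $X=x$ and $Y(a_i)=y_i$ for all $i$. For a slack $\epsilon\ge0$, and with $\max\emptyset=-\infty$, define
$$
P(h)=P([h]),\qquad B(h)=P\Big([h],\ \max_{a\notin h}Y(a)>\max_i y_i+\epsilon\Big),\qquad \rho(h)=\frac{B(h)}{P(h)}.
$$

A deterministic policy $\pi$ maps each history to an untried action or to STOP. Its *leaves* are the histories at which it stops with positive probability. It is *$\delta$-feasible* if $\rho(h)\le\delta$ at every leaf. The problem of Håkansson et al. is to minimize the expected number of trials,
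$$
J(\pi)=k-\sum_{h\text{ leaf of }\pi}(k-|h|)P(h), \tag{1}
$$
over $\delta$-feasible policies.

To describe the data, let the random permutation $A=(A_1,\dots,A_k)$ be the order in which the physician would try the actions if the search never stopped. Its joint law with $(X,Y)$ is arbitrary. Let $H_t$ be the history after $t$ trials in this order. The search stops after $T$ trials, and we observe independent copies of the *record* $H_T$. A record is *complete* if $T=k$.

## 4 Estimation of optimality conditions

Fix $p\in(0,1)$ and write
$$
q=1-p,\qquad c=q/p,\qquad \Lambda=\binom{k+c}{k}=\prod_{j=1}^k\Big(1+\frac cj\Big)\le(ek)^c .
$$

**Assumptions.** The following refer to all $t<k$ and all conditioning events of positive probability.

1. **Ignorable stopping:** $\Pr(T=t\mid T\ge t,X,Y,A)=d(H_t)$ for some function $d$.
2. **Persistence:** $\mathbb E[T-t\mid H_t,T\ge t]\ge p(k-t)$.
3. **Eventual overlap:** $\Pr(a\in H_T\mid H_t,T\ge t)\ge p$ for every $a\notin H_t$.
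4. **Ignorable choice:** $A_{t+1}$ is independent of $Y$ given $H_t$.

Assumption 3 implies Assumption 2, by summing over $a$. Our main upper bound needs only Assumptions 1 and 2, while the lower bounds hold under all four.

**Remark 1 (The assumptions in practice).** Assumptions 2 and 3 concern only the law of the observed records. They exclude physicians who always stop at the first success, and our bounds are useful only when $p$ is not small. In the antibiotics cohort of Håkansson et al., no patient received all six drugs, so we claim no useful guarantee for those data.

### 4.1 A sharp bound on the weights

Let
$$
W_t=\prod_{s<t}\frac1{1-d(H_s)},\qquad W=W_k,
$$
so that $\Pr(T\ge t\mid X,Y,A)=1/W_t$. A complete record reveals $(X,Y)$ in whatever order it was produced. Weighting complete records by $W$ therefore identifies $P$, even when the choice of treatment is confounded.

Persistence gives $1-d(H_t)\ge p$, and hence $W\le p^{-k}$. On average, much more is true.

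**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\mathbb E\big[W^{1/c}\big]\le\Lambda^{1/c}. \tag{2}
$$
*For every $k$ and $p$, equality holds in an instance satisfying Assumptions 1–4. For every fixed $p$ and $r>1/c$, there are instances satisfying Assumptions 1–4 with $\mathbb E[W^r]=e^{\Omega(k)}$.*

The proof is in Appendix A.1. The critical moment is at most $ek$, and every higher moment can be exponential. For example, if $p=1/2$, the weighted frequency of any event is unbiased and has variance at most $(k+1)/n$. For any $p<1/2$, its variance can be exponential in $k$.

### 4.2 Accounting for unknown behavior

The weights need not be known. It suffices to have a model of either the stopping rule or the outcomes. For $\ell>0$, put
$$
\eta=(\Lambda\ell/n)^{\min(p,\,1/2)}.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\beta\in(0,1)$.*

*(a) Suppose that $p$ is known and that $d$ lies in a known finite class $\mathcal D$. Let $\mathcal F$ be a finite family of events in $\mathcal X\times\mathcal Y^k$, and set $\ell=\log(4|\mathcal D||\mathcal F|/\beta)$. From $2n$ records one can compute estimates such that, with probability at least $1-\beta$,*
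$$|\hat P(F)-P(F)|\le17\eta\quad\text{for all }F\in\mathcal F.$$

*(b) Suppose instead that Assumption 4 holds, and that a known finite class $\mathcal Q$ of laws contains some $Q$ with $P\le e^{1/n}Q$ pointwise. Set $\ell=\log(2|\mathcal Q|/\beta)$. Given records $h^{(1)},\dots,h^{(n)}$, let $\hat Q$ maximize $\prod_iQ(h^{(i)})$ over $\mathcal Q$. With probability at least $1-\beta$, the total variation distance satisfies $\mathrm{TV}(P,\hat Q)\le4\eta$.*

The proof is in Appendix A.2. Part (b) requires no knowledge of the behavior policy or of $p$.

**Remark 2 (A latent moderator).** Suppose that outcomes are independent given $X$ and a hidden moderator $Z$ in a finite set $\mathcal Z$, as in the unconfounded model of Håkansson et al. The law of $(X,Z,Y)$ is then a product of $k+1$ entries of probability vectors, each of length at most $s=\max(|\mathcal X||\mathcal Z|,|\mathcal Y|)$.

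Put $K=s(n(k+1)+1)$. For each such vector $v$, increase the integers $\lceil(K-s)v_i\rceil$ until they sum to $K$, and divide by $K$. The resulting law $Q$ satisfies $P\le(K/(K-s))^{k+1}Q\le e^{1/n}Q$. So part (b) applies with
$$\log|\mathcal Q|\le|\mathcal X||\mathcal Z|(1+k|\mathcal Y|)\log(K+1).$$
For fixed $p$, the whole joint law of potential outcomes is learned from polynomially many records. We make no claim about the cost of computing $\hat Q$.

## 5 Policy optimization

Fix a depth $D\le k$. Suppose that $\hat P(h)$ and $\hat B(h)$ are within $\tau$ of $P(h)$ and $B(h)$ whenever $|h|\le D$. Call $h$ *certified* if
$$\hat B(h)+\tau\le\delta(\hat P(h)-\tau).$$
Let $G(h)=(k-|h|)(\hat P(h)-\tau)_+$ for certified $h$, and $G(h)=0$ otherwise. This is a lower estimate of the contribution of $h$ to the sum in (1). Define
$$
V(h)=\max\Big\{G(h),\ \max_{a\notin h}\sum_{y}V\big(h\cup\{(a,y)\}\big)\Big\},
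$$
omitting the second term when $|h|=D$.

If $V(h)=0$, the policy $\hat\pi$ tries all remaining actions. Otherwise it stops when $V(h)=G(h)$, and takes a maximizing action when $V(h)>G(h)$. The recursion visits at most $|\mathcal X|(k|\mathcal Y|+1)^D$ histories.

**Theorem 3.** *Let $0<\gamma\le\delta\le1$. Given estimates of accuracy $\tau$, the policy $\hat\pi$ is $\delta$-feasible. If $\pi$ is $(\delta-\gamma)$-feasible and has at most $L$ leaves, each of length at most $D$, then*
$$
J(\hat\pi)\le J(\pi)+4kL\tau/\gamma .
$$

The proof is in Appendix A.3. By Theorem 2(a), with probability at least $1-\beta$, we obtain feasibility and $J(\hat\pi)\le J(\pi)+\xi k$ for $\xi\in(0,1)$ from
$$
O_p\Big(k^{c}\,\Big(\frac{L}{\gamma\xi}\Big)^{\max(2,\,1/p)}\Big(D\log(2k|\mathcal Y|)+\log\frac{2|\mathcal X||\mathcal D|}{\beta}\Big)\Big) \tag{3}
$$
records. With the other parameters fixed, this is $O(k^c\log k)$.

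## 6 Limits on learning

One might attribute the factor $k^c$ to confounding, or to discarding incomplete records. The next theorem shows that it is needed by every method, even without confounding.

**Theorem 4.** *Fix $p\in(0,1)$ and $\epsilon\in[0,1)$. There are $b>0$ and $k_0$, depending only on $p$, such that the following holds for $k\ge k_0$. Each pair of instances below has outcomes in $\{0,1,2\}$, has no covariates, shares one known behavior policy, and satisfies Assumptions 1–4.*

*(a) Let $n\ge1$, with $n\le\exp(k^{1/3})$ if $p<1/2$. There are two instances and a one-trial history $h_*$, with $P(h_*)=1$ in both, such that every estimator of $\rho(h_*)$ from $n$ records has error at least*
$$
b\,\min\big\{1,(k^c/n)^{\min(p,1/2)}\big\}
$$
*with probability at least $1/4$ in one of them.*

*(b) Let $n\le bk^c$ and $\delta<1$. There are instances $P_0,P_1$ such that a one-trial policy is $0$-feasible under $P_0$, and the following holds. Any learner whose output is $\delta$-feasible with probability at least $3/4$ under $P_1$ returns, under $P_0$, a policy with $J\ge k/25$ with probability at least $1/2$.*

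The proof is in Appendix A.4. Part (a) matches Theorem 2(a) with $|\mathcal D|=|\mathcal F|=1$, up to constants depending on $p$. No logarithm is lost, even at $p=1/2$. Part (b) matches the dependence on $k$ in (3) up to the factor $\log k$.

Three outcome values are the fewest for which Theorem 4 holds.

**Theorem 5.** *Let $\mathcal Y=\{0,1\}$ and $\epsilon<1$, with no covariates. Suppose that Assumptions 1–4 hold and that $p$ and the behavior policy are known. For $\tau\in(0,1)$, the estimates required by Theorem 3 can be obtained with probability at least $1-\beta$ from*
$$
O_p\big((D/\tau^2)^{2c}\,\tau^{-2}\,(D\log(2k)+\log(1/\beta))\big)
$$
*records.*

The proof is in Appendix A.5. With binary outcomes, all patients look alike until the first success, so outcomes cannot steer the physician away from the best treatment.

## 7 Conclusion

Under stationarity, it is enough that treatments have a fixed chance of being tried eventually. The resulting cost in the number of treatments is $k^{(1-p)/p}$, and confounding of the choice of treatment does not increase it. We have not determined the best dependence on $L$ in (3), or the rate for $p<1/2$ and $n>\exp(k^{1/3})$. Some restriction on $n$ in Theorem 4(a) is necessary, because $W\le p^{-k}$ eventually gives the rate $n^{-1/2}$.

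## A Proofs of theorems

### A.1 Proof of Theorem 1 (Moment bound)

**The inequality.** Both $W_t$ and $W_{t+1}$ are finite functions of $H_t$. Given $H_t$, conditioning further on $T\ge t$ or on $T\ge t+1$ therefore does not change the law of $(X,Y,A)$.

Let $m_t=\mathbb E[k-T\mid H_t,T\ge t]$, so that $m_k=0$. Fix $t<k$, and write $j=k-t$, $d=d(H_t)$ and $\bar m=\mathbb E[m_{t+1}\mid H_t]$. Then $m_t=dj+(1-d)\bar m$. Together with $\bar m\le j-1$ and persistence, this gives
$$
0\le\bar m\le m_t\le qj,\qquad j-m_t=(1-d)(j-\bar m). \tag{4}
$$

Consider $g(w)=(w+c)(j-w)^{1/c}$ on $[0,j)$. Its logarithmic derivative is $1/(w+c)-1/(c(j-w))$. Since $c/(1+c)=q$, the function increases up to $w=q(j-1)$ and decreases afterwards. Hence
$$
\frac{g(\bar m)}{g(m_t)}\le K_j:=\frac{g(q(j-1))}{g(qj)}=\frac{q(j-1)+c}{qj+c}\Big(1+\frac cj\Big)^{1/c}.
$$
Indeed, if $m_t\le q(j-1)$, the left side is at most $1\le K_j$. Otherwise $g(m_t)\ge g(qj)$, and $g(\bar m)$ is at most the maximum of $g$.

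By (4),
$$
(1-d)^{-1/c}(\bar m+c)=(m_t+c)\frac{g(\bar m)}{g(m_t)}\le K_j(m_t+c).
$$
Multiplying by $W_t^{1/c}$ gives
$$
\mathbb E\big[W_{t+1}^{1/c}(m_{t+1}+c)\mid H_t\big]\le K_j\,W_t^{1/c}(m_t+c).
$$
Iterate, using $m_0\le qk$ and $m_k=0$. The fractions in $K_j$ telescope, and
$$
c\,\mathbb E[W^{1/c}]\le(qk+c)\prod_{j=1}^kK_j=c\,\Lambda^{1/c}.
$$

**Equality.** Let $A$ be uniform and independent of $(X,Y)$. When $j$ actions remain, stop with probability $c/(j+c)$. Then $W=\Lambda$. By induction on $j$,
$$m_t=\frac{cj+jq(j-1)}{j+c}=qj.$$
By symmetry, each untried action is eventually tried with probability exactly $p$.

**Higher moments.** Let the outcomes be independent fair bits. Fix an integer $\lambda\ge1$ and put $u=2^{-\lambda}$. Form $R=\lfloor k/\lambda\rfloor$ groups of $\lambda$ actions, called *gates*. The physician first tries the leftover actions, and then treats the gates in a fixed order as follows.

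- Before each gate, continue with probability $1/(1+cu)$, and then try the whole gate.
- If all outcomes in the gate equal $1$, the subject is *released*: all remaining actions are tried without stopping.

We check eventual overlap by backward induction. Before a gate, each untried action is eventually tried with probability at least
$$
\frac{u+(1-u)p}{1+cu}=p. \tag{5}
$$
At every other history, the probability is an average of such values and of $1$. So Assumptions 1–4 hold.

Subjects who are never released give
$$\mathbb E[W^r]\ge\big((1-u)(1+cu)^r\big)^R.$$
The logarithm of the base is $(cr-1)u+O(u^2)$. If $r>1/c$, this is positive for a large enough fixed $\lambda$. ∎

### A.2 Proof of Theorem 2 (Estimation)

We may assume $\eta\le1$. Let $\nu=\min(1,1/c)$ and $M=\Lambda\eta^{-1/\nu}$, and note that $\nu/(1+\nu)=\min(p,1/2)$. By (2) and Jensen's inequality, $\mathbb E[W^\nu]\le\Lambda^\nu$. Therefore
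$$
\Pr(W>M)\le\eta,\qquad \mathbb E\min(W,M)\le M^{1-\nu}\Lambda^\nu=M\eta,\qquad M\ell/n=\eta. \tag{6}
$$

We use a standard likelihood bound. For laws $\mu,\mu'$, let $\mathsf H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. For $n$ samples from $\mu$, the square root of the likelihood ratio of $\mu'$ to $\mu$ has mean $(1-\mathsf H^2/2)^n\le e^{-n\mathsf H^2/2}$. Apply Markov's inequality and a union bound over a finite class $\mathcal M$. With probability at least $1-\beta'$, every $\mu'\in\mathcal M$ whose likelihood is at least $e^{-s}$ times that of $\mu$ satisfies
$$
\mathsf H^2(\mu,\mu')\le\big(2\log(|\mathcal M|/\beta')+s\big)/n. \tag{7}
$$

**Part (a).** The probability of a record $h$ is $\Pr(H_{|h|}=h)$ times a product of stopping and continuation probabilities. The first factor does not involve $d$. We can therefore compute the maximum likelihood estimate $\hat d\in\mathcal D$ from the first $n$ records.

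Let $\hat W\in[1,\infty]$ be the corresponding weight, and put $\Delta=|W^{-1/2}-\hat W^{-1/2}|$. Apply (7) with $s=0$ and $\beta'=\beta/2$, and keep only complete records in the sum defining $\mathsf H^2$. With probability at least $1-\beta/2$,
$$\mathbb E\Delta^2\le2\ell/n=2\eta/M,$$
where the expectation is over a new subject. Condition on this event.

Let $U=\min(W,M)$, $\hat U=\min(\hat W,M)$ and $\zeta=|(\hat U/U)^{1/2}-1|$. Since $|U^{-1/2}-\hat U^{-1/2}|\le\Delta$, we have $\zeta\le\Delta\hat U^{1/2}\le\Delta\sqrt M$. Also $\hat U^{1/2}\le(1+\zeta)\sqrt U$, so $\zeta\le\Delta\sqrt U+M\Delta^2$. By Cauchy–Schwarz and (6),
$$
\mathbb E|\hat U/U-1|\le\mathbb E[2\zeta+\zeta^2]\le\mathbb E\big[2\Delta\sqrt U+3M\Delta^2\big]\le(2\sqrt2+6)\eta\le9\eta .
$$

Define $\hat P(F)$ as the average of $S=\mathbf 1\{T=k\}\,\hat U\,\mathbf 1_F(X,Y)$ over the other $n$ records. Since $W\ge U$,
$$
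|\mathbb ES-P(F)|\le\mathbb E\frac{|\hat U-U|}{W}+\mathbb E\Big[1-\frac UW\Big]\le10\eta
$$
and
$$
\mathbb ES^2\le\mathbb E[\hat U^2/U]\le\mathbb EU+2M\,\mathbb E|\hat U/U-1|\le19M\eta .
$$
As $0\le S\le M$, Bernstein's inequality gives
$$|\hat P(F)-\mathbb ES|\le\sqrt{38M\eta\ell/n}+\frac{2M\ell}{3n}\le7\eta$$
except with probability $2e^{-\ell}\le\beta/(2|\mathcal F|)$. A union bound completes the proof.

**Part (b).** Under Assumptions 1 and 4, a record $h$ has probability $\omega(h)P(h)$, where $\omega(h)$ is the product of the physician's decision probabilities. Extend the behavior policy arbitrarily to histories of probability zero. Then $\omega(h)Q(h)$ is a law on records for every $Q$, and $\hat Q$ maximizes its likelihood. This likelihood is at least $e^{-1}$ times that of $P$.

Let $\chi=\big(1-(\hat Q/P)^{1/2}\big)_+$, evaluated at $(X,Y)$. Apply (7) with $s=1$ and $\beta'=\beta$, and again keep only complete records. This gives $\mathbb E[\chi^2/W]\le2\ell/n=2\eta/M$. By Cauchy–Schwarz and (6),
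$$
\mathrm{TV}(P,\hat Q)=\mathbb E(1-\hat Q/P)_+\le\Pr(W>M)+2\,\mathbb E[\chi\mathbf 1\{W\le M\}]\le(1+2\sqrt2)\eta\le 4\eta. \qquad∎
$$

### A.3 Proof of Theorem 3 (Policy optimization)

The policy $\hat\pi$ stops only at complete histories, where $\rho=0$, or at certified ones. At the latter,
$$B(h)\le\hat B(h)+\tau\le\delta(\hat P(h)-\tau)\le\delta P(h).$$
So $\hat\pi$ is $\delta$-feasible.

Since $0\le G(h)\le(k-|h|)P(h)$, equation (1) and the recursion for $V$ give
$$
k-J(\hat\pi)\ \ge\ \sum_{x}V(x)\ \ge\sum_{h\text{ leaf of }\pi}G(h).
$$
At a certified leaf of $\pi$, we have $(k-|h|)P(h)-G(h)\le2k\tau$. At an uncertified leaf,
$$
(\delta-\gamma)P(h)+2\tau\ge\hat B(h)+\tau>\delta(\hat P(h)-\tau)\ge\delta(P(h)-2\tau),
$$
so $P(h)<4\tau/\gamma$. Each leaf thus loses at most $4k\tau/\gamma$. Summing over the leaves proves the claim. ∎

### A.4 Proof of Theorem 4 (Lower bounds)

Throughout, $k$ is large enough in terms of $p$.

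**The actions.** Let $m$ be the largest integer with $N:=m(m+1)/2\le k/10$. Let $\lambda$ be the largest integer with $\lambda4^\lambda\le k/3$, and put $u=2^{-\lambda}$. Choose an integer $0\le R\le4^\lambda$.

Action 1 always has outcome $1$, and $h_*$ consists of this trial. Among the other actions, designate $4N$ *key* actions, $R$ gates of size $\lambda$, and $N$ *core* actions. The rest are idle. Under $P_0$, all outcomes except $Y(1)$ are independent fair bits.

Fix a linear map $\Phi:\mathbb F_2^{4N}\to\mathbb F_2^N$ that remains onto when at most $N/2$ input coordinates are fixed. This is a resilient function in the sense of Chor et al. (1985), and it exists by the usual random-code argument. In a uniform $N\times4N$ matrix, a given nonzero combination of rows has weight at most $N/2$ with probability at most $e^{-9N/8}<2^{-N}$, by Hoeffding's inequality. So some matrix has no such combination, and it retains rank $N$ after deleting at most $N/2$ columns.

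**The behavior policy.** The physician first tries action 1, the idle actions and the key actions, without stopping. Call $\Phi(\text{key outcomes})$ the *pad*. The physician then runs the $R$ gates as in Appendix A.1.

If the subject is not released, the core is tried in blocks of sizes $m,m-1,\dots,1$. We index blocks by their size, and block $m$ is fixed. The *signal* of the $t$-th core trial is its outcome plus the $t$-th pad bit, modulo 2. For $i=m,\dots,2$, the physician does the following.

1. Continue with probability $\sigma_i$, and then try all of block $i$ in increasing order.
2. Read its $i$ signals as an integer modulo $j=i(i-1)/2$, the number of untried core actions.
3. Take as block $i-1$ the $i-1$ cyclically consecutive untried core actions starting at that position.

Block 1 is then tried with probability $\sigma_1=1$.

Given the past, the signals of a block are independent fair bits. Each starting position therefore has probability at least $1/j-2^{-i}$. So each remaining action enters block $i-1$ with probability at least
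$$u_i=2/i-(i-1)2^{-i}\in(0,1).$$
Define
$$
1/\sigma_i=1+u_i(\sigma_{i-1}/p-1). \tag{8}
$$
By induction, $p\le1/(1+cu_i)\le\sigma_i\le1$ for $i\ge2$.

**The assumptions.** The behavior depends only on the observed history, so Assumptions 1 and 4 hold. We check eventual overlap by induction on $i$. Before block $i$, each of its members is tried with probability $\sigma_i\ge p$. Every other untried action is tried with probability at least
$$
\sigma_i\big(p+u_i(\sigma_{i-1}-p)\big)=p .
$$
Equation (5) extends this to the gates, and averaging extends it to all other histories.

**The alternatives.** To obtain $P_\theta$, draw $Y$ from $P_0$. If no gate consists entirely of ones, replace the outcome of the action in block 1 by $2$ with probability $\theta$. This action comes last, and its outcome affects no decision. Hence the assumptions hold for every $\theta$, and
$$
\rho(h_*)=\theta\alpha,\qquad\text{where }\alpha=(1-u)^R.
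$$

Only complete records of unreleased subjects depend on $\theta$. Their probability is $z=\alpha(1+cu)^{-R}\prod_i\sigma_i$, which we now bound.

We have $\sigma_{i-1}=1-O_p(1/i)$ and $u_i=2/i-O(i^{-2})$. So (8) gives $\log(1/\sigma_i)=2c/i+O_p(i^{-2})$, and thus $\prod_i\sigma_i=O_p(m^{-2c})=O_p(k^{-c})$.

Next, $\log(1+cu)\ge cu-c^2u^2/2$ and $\log(1-u)\ge-u-u^2$. Since $Ru^2\le1$, these give $(1+cu)^{-R}\le e^{c+c^2/2}\alpha^c$. As $1+c=1/p$, there is $C=C(p)\ge1$ with
$$
z\le C\alpha^{1/p}k^{-c}. \tag{9}
$$

**Part (a).** Suppose the laws of two samples are within total variation $1/2$. Then, under one of them, any estimator errs by at least half the difference of the targets with probability at least $1/4$.

For $p\ge1/2$, take $R=0$ and compare $\theta=1/2+\Delta$ with $\theta=1/2$, where $\Delta=\min\{1/2,\sqrt{k^c/(8Cn)}\}$. The Kullback–Leibler divergence between the samples is at most $4nz\Delta^2\le1/2$. By Pinsker's inequality, the total variation is at most $1/2$. The targets differ by $\Delta$.

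For $p<1/2$, put $\alpha_0=\min\{1,(k^c/(2Cn))^p\}$. As $R$ runs from $0$ to $4^\lambda$, the value $\alpha$ decreases from $1$ to at most $\exp(-2^\lambda)$, with successive ratios at least $1/2$. Since $2^\lambda=\Omega(\sqrt{k/\log k})$ and $\alpha_0\ge\exp(-k^{1/3})$, some $R$ gives $\alpha_0/2\le\alpha\le\alpha_0$. By (9), the samples from $P_0$ and $P_1$ are within total variation $nz\le1/2$. The targets differ by $\alpha$.

**Part (b).** Take $R=0$ and $n\le k^c/(4C)$. The samples from $P_0$ and $P_1$ are within total variation $1/4$. Under $P_0$, the learner therefore returns a policy that is $\delta$-feasible for $P_1$ with probability at least $1/2$.

We claim that every $h$ with $P_0(h)>0$ and $|h|\le N/2$ has $P_1(h)>0$. Choose a core action $v$ outside both $h$ and block $m$. This is possible because $N-m>N/2$. Extend $h$ arbitrarily to bits for the idle and core actions.

For each $i\ge3$, we have $i-1<j\le2^i$. So some signals for block $i$ select a next block that avoids $v$. This yields a signal string whose ordering of the core ends in $v$. Adding it to the core bits, taken in that order, determines a pad that produces these signals. By the choice of $\Phi$, some key consistent with $h$ gives this pad. Setting $Y(v)=2$ gives an outcome vector in $[h]$ with positive $P_1$-probability, which proves the claim.

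Under $P_1$, some action always has outcome $2$. Such a history $h$ contains no $2$, so $\rho(h)=1$ under $P_1$. A policy that is $\delta$-feasible for $P_1$ cannot reach $h$ and stop there. Under $P_0$, it therefore always makes more than $N/2\ge k/25$ trials. However, stopping at $h_*$ is $0$-feasible under $P_0$. ∎

### A.5 Proof of Theorem 5 (Binary outcomes)

For the empty history, $P(h)=B(h)=1$. If $h$ contains a $1$, then $B(h)=0$. Otherwise $B(h)=P(h)-P(Y\equiv0)$. It suffices to estimate each $P(h)$ and $P(Y\equiv0)$ within $\tau$, and then to halve $\tau$. Put $\varphi=\tau^2/(8D)$ and $M=\varphi^{-c}/p$.

**The weight of one action.** Let $t_a$ be the position of $a$ in $A$, and let $W^a=W_{t_a}$. We claim that
$$
\mathbb E(1-M/W^a)_+\le\varphi. \tag{10}
$$
Let $v_t=\Pr(a\notin H_T\mid H_t,T\ge t)$, which is zero for $t\ge t_a$. For $t<t_a$, put $\bar v=\mathbb E[v_{t+1}\mid H_t]$. Then
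$$1-v_t=(1-d(H_t))(1-\bar v),\qquad \bar v\le v_t\le q.$$
The function $w(1-w)^{1/c}$ increases on $[0,q]$, so $(1-d(H_t))^{-1/c}\,\bar v\le v_t$. Thus $W_t^{1/c}v_t$ is a supermartingale.

Let $S$ be the first $t$ with $W_t\ge pM$ or $t=t_a$. Since $1-d\ge p$, we have $W_S\le M$. By optional stopping,
$$
\mathbb E(1-M/W^a)_+\le\mathbb E[1-W_S/W^a]=\mathbb Ev_S\le(pM)^{-1/c}\,\mathbb E[W_S^{1/c}v_S]\le\varphi .
$$

**Estimating $P(h)$.** Give a record the value $\min(M,\max_{a\in h}W^a)$ if it contains all action–outcome pairs of $h$, and zero otherwise. By (10), the average of these values has bias at most $D\varphi\le\tau/2$.

**Estimating $P(Y\equiv0)$.** Run the behavior policy on the all-zero vector, and let $\psi$ be the maximum over $a$ of the probability that $W^a>2M$. This number is known. By (10), $\Pr(W^a>2M)\le2\varphi$ for every $a$, so $\psi\,P(Y\equiv0)\le2\varphi$. If $\psi>\sqrt{2\varphi}$, the estimate $0$ has error at most $\sqrt{2\varphi}\le\tau/2$.

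Otherwise, let $S'$ be the last $t\le k$ with $W_t\le2M$. This is a stopping time, because $W_{t+1}$ is a function of $H_t$. Average the observable quantity
$$W_{S'}\,\mathbf 1\{T\ge S'\text{ and the first }S'\text{ outcomes are }0\}.$$
Its mean is the probability that the first $S'$ outcomes in the order $A$ are zero, which is at least $P(Y\equiv0)$.

Fix $y\not\equiv0$ and an action $a$ with $y(a)=1$. By Assumption 4, the runs on $y$ and on the zero vector can be coupled to agree until a $1$ is observed. If the first $S'$ outcomes on $y$ are zero, then $W^a>2M$ in the zero run. The bias is therefore at most $\psi\le\tau/2$.

All averaged quantities lie in $[0,2M]$. Hoeffding's inequality and a union bound over at most $(2k+1)^D+1$ estimates give the stated sample size. ∎
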